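\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\Inf}{\operatorname{Inf}}

\begin{document}

\title{The Sharp Trade-off between Features and Power in Kernel Two-Sample Testing over Sobolev Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel two-sample tests are often accelerated by replacing the kernel with $R$ random features. Choi and Kim showed that order $n^{2d/(4s+d)}$ random Fourier features preserve the minimax separation rate $n^{-2s/(4s+d)}$ over a Sobolev ball of order $s$ in $\RR^d$ when the densities have bounded support, and they left the unbounded case open. We first settle that case: the necessary and sufficient number of Fourier features rises to $n^{1+d/(4s+d)}$. We then determine the best separation rate that any $R$ features can achieve, even if they are computed from the pooled sample. In particular, order $n^{\min\{2d,\,8s\}/(4s+d)}$ features are necessary and sufficient for the minimax rate, with or without bounded support. This number never exceeds $n$, and the permutation test that attains it runs in linear time for every $s>0$. Finally, we show that the same construction is minimax optimal with constants independent of the dimension, which covers a range of growing dimensions left open by Choi, Pandey and Sarkar.
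\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A two-sample test decides whether two sets of observations have the same distribution. Tests based on the maximum mean discrepancy \citep[MMD,][]{gretton} do this without a parametric model. With a suitable bandwidth and $n$ observations per sample, they detect density differences in a Sobolev ball of order $s$ in $\RR^d$ at the optimal $L_2$ separation $n^{-2s/(4s+d)}$ \citep{schrab,liyuan}. Direct evaluation of the statistic takes quadratic time, so the kernel is often replaced by an inner product of finitely many features.

\citet[Theorem 6]{ck} analyzed this replacement for random Fourier features \citep[RFF,][]{rr,zhao}. They proved that, for densities supported in a fixed cube, the RFF-MMD permutation test keeps the optimal rate with order $n^{2d/(4s+d)}$ features. The resulting time bound, $O(n^{1+2d/(4s+d)}d)$, is sub-quadratic when $s>d/4$. They asked whether a similar result holds for unbounded supports. Their theorem also leaves open whether so many features are needed, and what can be achieved with fewer. This paper answers these three questions with matching upper and lower bounds.

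\subsection{Related work}

The closest subsequent work is that of \citet{cps}. For products of Laplace, Gaussian, Mat\'ern and inverse multiquadric kernels, they attain the Sobolev rate on $\RR^d$ in near-linear time when $d$ is fixed. For the Laplace kernel their cost is $O((2\log N)^dN)$, where $N$ is the pooled sample size. They also derive minimax rates for growing $d$. Their algorithm is sub-quadratic for $d=o(\log N/\log\log N)$, and they note that the range from there to $d=o(\log N)$ is not covered. Other fast tests use kernel thinning \citep{ctt,carrell}, Nystr\"om approximation \citep{chatalic}, or random features with spectral regularization \citep{ms}. Their guarantees concern other notions of separation. In nonparametric regression, \citet{liu} found a number of random projections that suffices for optimal testing by kernel ridge regression, and exhibited a projection for which their test fails below that number. Our lower bound holds for every choice of features.

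Our construction draws on familiar ideas. Histogram tests are optimal over H\"older classes on a cube \citep{ingster,arias,kbw} and already run in linear time, so linear time in a fixed dimension is not itself a new phenomenon. Binning was used as a feature map by \citet{rr}, and weighted bins by \citet{kapralov}. We compress the bins with the CountSketch of \citet{charikar}, in the spirit of domain compression for discrete testing \citep{acharya,canonne}. Related gains from shared random projections occur in distributed nonparametric testing \citep{szabo}. Our power calculations follow the two-moments method of \citet{kbw}. Our lower bounds use a variant of the regularity lemma of \citet{dstw} and the invariance principle of \citet{moo}.

\subsection{Our contributions}

\begin{itemize}
\item \textbf{Fourier features on unbounded domains (Section~\ref{sec:rff}).} Without a support restriction, the best separation rate with $R$ random frequencies is $\max\{n^{-2s/(4s+d)},R^{-s/(2s+d)}\}$ (Theorem~\ref{thm:rff}). Hence the support assumption of \citet{ck} cannot be dropped for their test.

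\item \textbf{Sharp trade-off for arbitrary features (Section~\ref{sec:fixed}).} For every $R$, we find the optimal rate among all tests whose kernel matrix has rank at most $R$ and is chosen without the labels (Theorem~\ref{thm:main}). For $s\ge d/4$, the feature count of \citet{ck} cannot be lowered by any such test. For $s<d/4$, we lower it by a power of $n$. Our test needs no support assumption and runs in linear time.

\item \textbf{Optimality in growing dimension (Section~\ref{sec:growing}).} We give the minimax rate as a function of the sample size, dimension, Sobolev radius and density bound, with constants that depend on none of them. Our test attains it in time $O(nd+d^{3/2})$ (Theorem~\ref{thm:dim}).
\end{itemize}

Table~\ref{tab} compares the guarantees in a fixed dimension.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Result & Support & Features & Time\\
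\midrule
\citet{ck} & bounded & $n^{2d/(4s+d)}$ (sufficient) & $n^{1+2d/(4s+d)}$\\
\citet{cps} & $\RR^d$ & not applicable & $n(\log n)^{O(d)}$\\
Theorem~\ref{thm:rff} (Fourier) & $\RR^d$ & $n^{1+d/(4s+d)}$ (sharp) & $n^{2+d/(4s+d)}$\\
Corollary~\ref{cor} (any features) & $\RR^d$ & $n^{\min\{2d,8s\}/(4s+d)}$ (sharp) & $n$\\
\bottomrule
\end{tabular}
\caption{Orders of the resources used to attain the rate $n^{-2s/(4s+d)}$. The times for Fourier features refer to direct evaluation.}\label{tab}
\end{table}

\paragraph{Organization.} Section~\ref{sec:back} defines the problem and the tests. Section~\ref{sec:rff} treats Fourier features, and Section~\ref{sec:opt} treats general features. Section~\ref{sec:disc} discusses the scope of the results. The proofs are in the appendix.

\section{Background}\label{sec:back}

\subsection{Two-sample problem}

We observe independent samples $X_1,\dots,X_n\sim P_X$ and $Y_1,\dots,Y_n\sim P_Y$ in $\RR^d$, where $n\ge2$, and test $H_0:P_X=P_Y$. For unequal sample sizes, our upper bounds hold with $n$ equal to the smaller size, after discarding the surplus observations.

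Let $\hat f$ be the unitary Fourier transform of $f$. For $s>0$, put $\|f\|_{(s)}^2=\int\|\omega\|^{2s}|\hat f(\omega)|^2d\omega$. Writing $\xi=p_X-p_Y$ for the difference of the densities, define
\[
\CC=\bigl\{(P_X,P_Y):\ \|\xi\|_{(s)}\le M_1,\ \ \|p_X\|_\infty,\|p_Y\|_\infty\le M_2\bigr\}.
\]
Let $\CC_b$ consist of the pairs in $\CC$ supported in $[-M_3,M_3]^d$. We assume $M_2(2M_3)^d>1$, since otherwise $\CC_b$ contains no alternatives. Up to the normalization of $M_1$, these are the classes $\widetilde\CC_{L_2}$ and $\CC_{L_2}$ of \citet{ck}.

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. A test has level $\alpha$ if it rejects with probability at most $\alpha$ whenever $P_X=P_Y$. The uniform separation $\rho(\Delta,\CC)$ of a test $\Delta$ is the infimum of all $\epsilon>0$ such that $\Delta$ has type II error at most $\beta$ at every pair in $\CC$ with $\|\xi\|_2\ge\epsilon$. We define $\rho(\Delta,\CC_b)$ in the same way, so $\rho(\Delta,\CC_b)\le\rho(\Delta,\CC)$. All probabilities include the randomness of the test.

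\subsection{MMD permutation tests}

List the pooled sample in uniformly random order as $Z=(Z_1,\dots,Z_{2n})$. Let $\sigma_i=1$ if $Z_i$ comes from the first sample and $\sigma_i=-1$ otherwise. Then $\sigma$ is \emph{balanced}, meaning that $\sum_i\sigma_i=0$. Call an object \emph{label-blind} if it is a measurable function of $Z$ and of auxiliary randomness independent of $(Z,\sigma)$. For a label-blind feature map $\psi$, set
\[
V(\sigma)=\Bigl\|\sum_{i=1}^{2n}\sigma_i\psi(Z_i)\Bigr\|^2 .
\]
This is $n^2$ times the plug-in estimator of the squared MMD for the kernel $\langle\psi(x),\psi(x')\rangle$.

The full permutation test rejects if at most a fraction $\alpha$ of the balanced vectors $\sigma'$ satisfy $V(\sigma')\ge V(\sigma)$. The Monte Carlo test draws $B\ge1/\alpha$ independent uniform balanced vectors $\sigma^{(b)}$ and rejects if
\[
1+\#\{b:V(\sigma^{(b)})\ge V(\sigma)\}\le\alpha(B+1).
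\]
Under $H_0$, the vector $\sigma$ is uniform and independent of $Z$, so both tests have level $\alpha$ \citep{hemerik}. Our separation bounds apply to both. Given $Z$ and $\psi$, the unbiased MMD estimator is an increasing affine function of $V(\sigma)$, so it defines the same tests.

Running times refer to the Monte Carlo test with $B=\lceil1/\alpha\rceil$. Arithmetic, rounding and drawing a random variate have unit cost. Looking up an integer vector of length $d$ in a hash table has expected cost $O(d)$.

\subsection{Tests of bounded rank}

We say that a test has \emph{rank at most $R$} if it rejects exactly when
\[
\sigma^\top K\sigma>t,
\]
where the symmetric matrix $K$ and the threshold $t$ are label-blind and $\operatorname{rank}(K)\le R$. Every MMD permutation test with $R$ real label-blind features is of this form. Examples include Nystr\"om features with landmarks drawn from the pooled sample, kernel principal components, and random features whose bandwidth is set by the median heuristic. We do not require $K$ to be bounded or positive semidefinite.

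\section{Lack of optimality on unbounded domains}\label{sec:rff}

\subsection{Preliminaries and intuition}

Given frequencies $\omega_r\in\RR^d$ and weights $w_r\ge0$, the Fourier feature map is
\begin{equation}\label{eq:fourier}
\psi(x)=\bigl(\sqrt{w_r}\cos\omega_r^\top x,\ \sqrt{w_r}\sin\omega_r^\top x\bigr)_{r=1}^R\in\RR^{2R}.
\end{equation}
Let $\kappa$ be a real, continuous, integrable, positive definite function with $\kappa(0)=1$ and $\int\kappa>0$. The RFF-MMD test with bandwidth $\lambda$ takes $w_r=1/R$ and draws the $\omega_r$ independently from the spectral distribution of $\kappa(\cdot/\lambda)$.

A difference of size $\|\xi\|_2=\epsilon$ may oscillate at any frequency up to order $\epsilon^{-1/s}$. When the support is unrestricted, it may also be spread over a volume of order $\epsilon^{-2}$. Its Fourier transform then occupies a volume of order $\epsilon^2$ inside a region of volume $\epsilon^{-d/s}$, and about $\epsilon^{-2-d/s}$ frequencies are needed to find it. If all frequencies miss it, the feature means agree under $P_X$ and $P_Y$. As \citet{ck} stress, equal means do not by themselves imply low power. We compare the distributions of the statistic directly, in a way that allows $R$ to exceed $n$.

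\subsection{Main result}

\begin{theorem}\label{thm:rff}
Let $\rho^F_{n,R}=\max\{n^{-2s/(4s+d)},R^{-s/(2s+d)}\}$. There are constants $c,C>0$, independent of $n\ge2$ and $R\ge1$, with the following properties.
\begin{enumerate}
\item[(a)] The RFF-MMD test with $\lambda=(\rho^F_{n,R})^{1/s}$ satisfies $\rho(\Delta,\CC)\le C\rho^F_{n,R}$.
\item[(b)] For every joint distribution of $(w_r,\omega_r)_{r\le R}$, drawn independently of the data, the permutation test with features \eqref{eq:fourier} satisfies $\rho(\Delta,\CC)\ge c\rho^F_{n,R}$.
\end{enumerate}
The constants depend only on $\alpha,\beta,s,d,M_1,M_2$ and, in (a), on $\kappa$.
\end{theorem}

The proof is in Appendix~\ref{pf:rff}. Thus the RFF-MMD test can attain the minimax rate on $\CC$ if and only if $R\gtrsim n^{1+d/(4s+d)}$. No data-independent choice of kernel, bandwidth, quadrature rule or importance weights reduces this order. With so many frequencies, direct evaluation costs more than the original MMD statistic for every $s$ and $d$. We therefore turn to other features.

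\section{Optimal number of features}\label{sec:opt}

\subsection{Localized random features}

Given a bandwidth $h>0$ and an integer $1\le R\le n$, we construct $\psi$ in three steps.

\begin{enumerate}
\item \emph{Cells.} Partition $\RR^d$ into the cubes $h(z+[0,1)^d)$, $z\in\mathbb Z^d$. Let $I(x)$ be the cell containing $x$. Call a cell \emph{crowded} if it contains at least two pooled observations.

\item \emph{Window.} Put $\ell=\lceil\sqrt d\rceil$. On $[0,1)$, let $e_1=1$ and $e_l=\ell^{-1/2}\one_{[(l-1)/\ell,1)}$ for $2\le l\le\ell$. Draw independent standard normal variables $\gamma_{jl}$, and set
\[
g_j=\sum_{l=1}^{\ell}\gamma_{jl}e_l,\qquad G(x)=\prod_{j=1}^dg_j\bigl(x_j/h-\lfloor x_j/h\rfloor\bigr).
\]
Each $g_j$ is a Gaussian random walk with $\ell$ values.

\item \emph{Compression.} For each crowded cell $I$, independently draw a uniform sign $\varsigma_I$ and a uniform index $J_I\in\{1,\dots,R\}$. If $I(x)$ is crowded, the vector $\psi(x)\in\RR^R$ has the entry $\varsigma_{I(x)}G(x)$ in position $J_{I(x)}$ and zeros elsewhere. Otherwise $\psi(x)=0$. When $R<R_0:=400/(\alpha\beta)$, take instead all $J_I=1$ and standard normal $\varsigma_I$.
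\end{enumerate}

Denote the resulting permutation test by $\Delta_{h,R}$. The map $\psi$ is label-blind, so $\Delta_{h,R}$ has level $\alpha$ and rank at most $R$. Tabulating the walks takes $O(d^{3/2})$ operations. Finding the cells and the values $G(Z_i)$ takes $O(nd)$ expected operations, and each evaluation of $V$ then takes $O(n)$. The total is $O(nd+d^{3/2})$, which is linear in the size of the input whenever $d\le n^2$.

An observation that is alone in its cell contributes nothing to comparisons within cells, but it would add noise after compression. Removing such observations is what reduces the number of features for rough densities. The window is used to obtain the correct dependence on $d$. Both theorems below follow from one power bound, proved in Appendix~\ref{pf:power}.

\begin{proposition}\label{prop:power}
Put $\bar p=\min\{1,M_2h^d\}$. There is a constant $\Gamma=\Gamma(\alpha,\beta)\ge1$ such that $\rho(\Delta_{h,R},\CC)\le\epsilon$ whenever
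\begin{equation}\label{eq:cond}
h\le\sqrt d\Bigl(\frac{\epsilon}{2M_1}\Bigr)^{1/s}
\qquad\text{and}\qquad
h^d\epsilon^2\ge\Gamma^d\Bigl(\frac{\sqrt{\bar p}}{n}+\frac{\min\{1,n\bar p\}}{n\sqrt R}\Bigr).
\end{equation}
\end{proposition}

\subsection{Uniform separation in fixed dimension}\label{sec:fixed}

Our main result identifies the optimal rate for each rank.

\begin{theorem}\label{thm:main}
Define
\[
\rho_{n,R}=\max\Bigl\{n^{-\frac{2s}{4s+d}},\ \min\bigl\{(n\sqrt R)^{-\frac{s}{2s+d}},\ R^{-\frac14}\bigr\}\Bigr\}.
\]
There are positive constants $C=C(\alpha,\beta,s,d,M_1,M_2)$ and $c=c(\alpha,\beta,s,d,M_1,M_2,M_3)$ such that the following hold for all $n\ge2$.
\begin{enumerate}
\item[(a)] For $1\le R\le n$ and $h=\rho_{n,R}^{1/s}$, we have $\rho(\Delta_{h,R},\CC)\le C\rho_{n,R}$.
\item[(b)] For $R\ge1$, every level-$\alpha$ test $\Delta$ of rank at most $R$ satisfies $\rho(\Delta,\CC_b)\ge c\rho_{n,R}$.
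\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{pf:main}. The upper bound holds on the larger class and the lower bound on the smaller one, so the rate is sharp on both. Solving $\rho_{n,R}\lesssim n^{-2s/(4s+d)}$ for $R$ gives the following.

\begin{corollary}\label{cor}
On either $\CC$ or $\CC_b$, the smallest rank at which a test attains the rate $n^{-2s/(4s+d)}$ is of order
\[
R^\star=n^{\min\{2d,\,8s\}/(4s+d)}\le n .
\]
The test $\Delta_{h,R}$ with $h=n^{-2/(4s+d)}$ and $R=\lceil R^\star\rceil$ attains this rate in expected time linear in $n$.
\end{corollary}

For example, take $s=1$ and $d=10$. The theorem of \citet{ck} uses order $n^{10/7}$ features and time $n^{17/7}$ on a bounded domain. Corollary~\ref{cor} uses order $n^{4/7}$ features and linear time on all of $\RR^d$. At the other end of the trade-off, one localized feature gives the rate $n^{-s/(2s+d)}$. By Theorem~\ref{thm:rff}, that rate requires order $n$ Fourier features on $\CC$.

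The difficulty in part (b) is that the features are arbitrary. A few observations may dominate the statistic, so it need not be approximately normal, and a small change in its mean need not imply a small change in power. We express the test as the sign of a quadratic polynomial in independent labels. After a bounded number of labels are fixed, this polynomial is unlikely to be small compared with its remaining standard deviation. The rank then limits how far the alternative can move it on that scale.

\subsection{Uniform separation in growing dimension}\label{sec:growing}

We now let $d$, $M_1$ and $M_2$ vary freely with $n$. Put $M=M_1d^{-s/2}$ and
\[
\bar\rho=\min\Bigl\{\sqrt{M_2},\ \ M^{\frac{d}{4s+d}}\Bigl(\frac{\sqrt{M_2}}{n}\Bigr)^{\frac{2s}{4s+d}},\ \ M^{\frac{d}{2s+d}}\,n^{-\frac{s}{2s+d}}\Bigr\}.
\]

\begin{theorem}\label{thm:dim}
There are constants $c,C>0$, depending only on $\alpha,\beta,s$, such that the following holds for all $n\ge2$, $d\ge1$ and $M_1,M_2>0$. Every level-$\alpha$ test, of any form, satisfies $\rho(\Delta,\CC)\ge c\bar\rho$. With $h=(C\bar\rho/(2M))^{1/s}$, the test $\Delta_{h,n}$ satisfies $\rho(\Delta_{h,n},\CC)\le C\bar\rho$ and has expected running time $O(nd+d^{3/2})$.
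\end{theorem}

The proof is in Appendix~\ref{pf:dim}. The middle term of $\bar\rho$ was obtained by \citet[Lemma 2]{cps} for $s\ge1$, $M>1$ and $M_2=L^d$ with $L>4$, with the lower bound truncated at a constant. Theorem~\ref{thm:dim} removes these restrictions. It also gives a linear-time optimal test throughout the range $d=o(\log n)$, including the part that their sub-quadratic guarantee does not cover.

\section{Discussion}\label{sec:disc}

We have determined how many features an MMD test needs over Sobolev balls, both for Fourier features on $\RR^d$ and for arbitrary label-blind features. Reducing the number of features below $R^\star$ has an unavoidable statistical cost, whereas reducing the running time to linear has none in terms of rates.

Several limitations remain. Our lower bounds are proved for equal sample sizes. Theorem~\ref{thm:main}(b) does not cover features trained on the labels, or tests that take a maximum over several kernels. As in \citet{ck}, the bandwidth depends on $s$, and in Theorem~\ref{thm:dim} it also depends on $M_1$ and $M_2$. We have not optimized the constants or studied the test numerically. The number of features needed to adapt to unknown smoothness is a natural next question.

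\appendix

\section{Technical lemmas}

The first lemma lists the published results we use. The others are proved in Appendices~\ref{pf:mom}--\ref{pf:mirror}. For a multilinear polynomial $q(y)=\sum_Sc_S\prod_{i\in S}y_i$, the influence of coordinate $i$ is $\Inf_i(q)=\sum_{S\ni i}c_S^2$. Throughout, $y^0$ is a vector of independent uniform signs.

\begin{lemma}\label{lem:known}
Let $q$ be multilinear of degree at most two, with $v^2=\operatorname{Var}q(y^0)>0$. Let $\gamma$ be a standard Gaussian vector. There is a universal constant $C$ such that the following hold.
\begin{enumerate}
\item[(i)] $\E q(y^0)^4\le81(\E q(y^0)^2)^2$ \citep[Bonami's lemma; see][Chapter 9]{od}.
\item[(ii)] If $\max_i\Inf_i(q)\le\eta v^2$, then $\sup_t|\PP(q(y^0)\le t)-\PP(q(\gamma)\le t)|\le C\eta^{1/16}$ \citep[Theorem 2.1]{moo}.
\item[(iii)] $\PP(|q(\gamma)|\le\tau v)\le C\sqrt\tau$ for all $\tau>0$ \citep[Theorem 8]{cw}.
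\end{enumerate}
In addition, the total variation distance between $\mathrm{Bin}(n,p)$ and $\mathrm{Poi}(np)$ is at most $p$ \citep[Theorem 1]{bh}.
\end{lemma}

The next two lemmas are used for the upper bounds. Here $\sigma'$ is a uniform balanced vector independent of everything else.

\begin{lemma}\label{lem:mom}
Let $k(x,x')=\langle\Phi(x),\Phi(x')\rangle$ for a fixed bounded measurable map $\Phi$ into a separable Hilbert space. With $P_0=(P_X+P_Y)/2$, put
\[
\mu=\|\E\Phi(X_1)-\E\Phi(Y_1)\|^2,\qquad v^2=\iint k^2\,dP_0\,dP_0,\qquad T(\sigma)=\sum_{i\ne j}\sigma_i\sigma_jk(Z_i,Z_j).
\]
Then $\E|T(\sigma)-n(n-1)\mu|+\E|T(\sigma')|\le4\sqrt{n^3v\mu}+15nv$.
\end{lemma}

\begin{lemma}\label{lem:signal}
Suppose that $\|\xi\|_{(s)}\le M_1$, $\|\xi\|_2\ge\epsilon$ and $h\le\sqrt d(\epsilon/(2M_1))^{1/s}$. For $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sum_{\text{cells }I}\Bigl(\int_I\xi G\Bigr)^2\ge\frac{\delta^4}{6}\,96^{-d}h^d\epsilon^2 .
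\]
\end{lemma}

Our hard instances are built from the bumps in the next lemma. The lemma after it is the classical mixture bound of \citet{ingster}.

\begin{lemma}\label{lem:bump}
For every $w>0$, there is a smooth density $b$, supported on a ball of volume $w$, with $b\le2/w$ and $1/w\le\|b\|_2^2\le2/w$. It can be chosen so that every finite linear combination $f$ of disjointly supported translates of $b$ satisfies
\[
\|f\|_{(s)}\le C_s\,d^{s/2}w^{-s/d}\|f\|_2,
\]
where $C_s$ depends only on $s$.
\end{lemma}

\begin{lemma}\label{lem:ingster}
Let $p_*$ and $b_{j,e}$, for $1\le j\le m$ and $e=\pm1$, be mutually singular densities. For $\eta\in(0,1]$, $a\in[0,1]$ and $\zeta\in\{\pm1\}^m$, put
\[
p_\zeta=(1-\eta)p_*+\frac{\eta}{2m}\sum_{j,e}(1+ae\zeta_j)b_{j,e},
\]
and let $p_0$ be this density with $a=0$. There is $c_*=c_*(\alpha,\beta)>0$ such that, if $na^2\le c_*\sqrt m$, every level-$\alpha$ test has type II error greater than $\beta$ at some pair $(p_\zeta,p_0)$.
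\end{lemma}

The next lemma is a variant of the regularity lemma of \citet{dstw}, in the form we need. A subcube is a subset of $\{\pm1\}^F$ obtained by fixing some coordinates.

\begin{lemma}\label{lem:tree}
For every $\delta>0$ there are $H\in\mathbb N$ and $\tau>0$, depending only on $\delta$, with the following property. For every polynomial $q$ of degree at most two, $\{\pm1\}^F$ has a partition into subcubes, each fixing at most $H$ coordinates, such that
\[
\PP\bigl(|q(y^0)|<\tau v_{L(y^0)}\bigr)\le\delta .
\]
Here $L(y)$ is the subcube containing $y$, and $v_L$ is the standard deviation of $q$ under the uniform law on $L$.
\end{lemma}

\begin{lemma}\label{lem:rank}
For every $\delta>0$ there is $c_\delta>0$ with the following property. Let $q(y)=y^\top Ky+u^\top y+q_0$, where $K$ is symmetric of rank at most $R$ and $R\ge1$. Let $\theta\in[-a,a]^F$ be random, with $\|\E\theta\theta^\top\|_{\rm op}\le\Lambda$. Given $\theta$, let $y_1,\dots,y_F$ be independent signs with means $\theta_1,\dots,\theta_F$. If $a\le c_\delta$ and $\Lambda\sqrt R\le c_\delta$, then
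\[
|\PP(q(y)>0)-\PP(q(y^0)>0)|\le\delta .
\]
\end{lemma}

The labels in a two-sample problem are balanced, and hence dependent. The following experiment removes this dependence. Suppose that
\begin{equation}\label{eq:mix}
p_X=(1-\eta')p_*+f_+,\qquad p_Y=(1-\eta')p_*+f_-,
\end{equation}
where $p_*$ is a density, $f_\pm\ge0$ and $\int f_\pm=\eta'\le\eta$. Draw independent Poisson processes with intensities $nf_+$ and $nf_-$, and label their points $+1$ and $-1$, respectively. List all these points in random order as $z_1,\dots,z_F$, with labels $y_1,\dots,y_F$. If $F>n$, accept $H_0$. Otherwise, draw $z'_1,\dots,z'_{2n-F}$ independently from $p_*$. Give $z'_i$ the label $-y_i$ for $i\le F$, give the next $n-F$ points the label $+1$, and give the last $n-F$ points the label $-1$. Shuffle all $2n$ points and apply the test. We call this the \emph{mirrored experiment}. Let $\mathcal U$ consist of $F$, $z$, $z'$, the shuffle and the auxiliary randomness of the test.

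\begin{lemma}\label{lem:mirror}
The rejection probability in the mirrored experiment differs from that under $(p_X,p_Y)$ by at most $4\eta$. Given $\mathcal U$, the $y_i$ are independent with means $\frac{f_+-f_-}{f_++f_-}(z_i)$. If $F\le n$, a test of rank at most $R$ rejects exactly when $q(y)>0$, where $q$ is determined by $\mathcal U$ and has the form in Lemma~\ref{lem:rank}.
\end{lemma}

\section{Proofs}

\paragraph{Notation and elementary facts.} We write $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. Four facts are used repeatedly.

First, both permutation tests satisfy
\begin{equation}\label{eq:perm}
\PP(\text{accept})\le\frac2\alpha\,\PP\bigl(V(\sigma')\ge V(\sigma)\bigr).
\end{equation}
For the full test, apply Markov's inequality to the permutation $p$-value. The Monte Carlo test accepts only if at least $\lfloor\alpha(B+1)\rfloor\ge\alpha B/2$ permuted statistics are as large as $V(\sigma)$, so Markov's inequality applies again.

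Second, every pair in $\CC$ satisfies
\begin{equation}\label{eq:tail}
\|\xi\|_2^2\le2M_2,\qquad \int_{\|\omega\|>(2M_1/\epsilon)^{1/s}}|\hat\xi(\omega)|^2d\omega\le\frac{\epsilon^2}4\quad(\epsilon>0).
\end{equation}

Third, for i.i.d.\ $D_1,\dots,D_m$ and a symmetric function $g$, the variance formula for U-statistics gives
\begin{equation}\label{eq:ustat}
\operatorname{Var}\sum_{i\ne j}g(D_i,D_j)\le4m^3\,\E\bigl(\E[g(D_1,D_2)\mid D_1]\bigr)^2+2m^2\,\E g(D_1,D_2)^2 .
\end{equation}

Fourth, signs with means $\theta_i$ can be coupled to uniform signs by
\begin{equation}\label{eq:couple}
y_i=\operatorname{sign}(U_i+\theta_i),\qquad y_i^0=\operatorname{sign}(U_i),
\end{equation}
where the $U_i$ are uniform on $[-1,1]$ and independent of everything else. Then $\PP(y_i\ne y^0_i\mid\theta)=|\theta_i|/2$ and $\PP(y_i\ne y_i^0\mid\theta,y^0)\le|\theta_i|$.

\subsection{Proof of Theorem~\ref{thm:rff}}\label{pf:rff}

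\subsubsection*{Upper bound}

Let $\epsilon=C\rho^F_{n,R}$, and fix a pair in $\CC$ with $\|\xi\|_2\ge\epsilon$. Let $\mu$ and $v$ be the quantities in Lemma~\ref{lem:mom} for $\Phi=\psi$. Then $\mu$ is the average of the $R$ independent variables $(2\pi)^d|\hat\xi(\omega_r)|^2\in[0,4]$.

The spectral density $f_\kappa$ of $\kappa$ is continuous and positive at the origin, and $\omega_r$ has density $\lambda^df_\kappa(\lambda\,\cdot)$. Since $\lambda(2M_1/\epsilon)^{1/s}=(2M_1/C)^{1/s}$, \eqref{eq:tail} gives $\E\mu\ge c_1\lambda^d\epsilon^2$ for large $C$, with $c_1>0$ independent of $C$. The definitions of $\lambda$ and $\epsilon$ imply
\[
R\lambda^d\epsilon^2\ge C^2,\qquad n\lambda^{d/2}\epsilon^2\ge C^2,\qquad R\lambda^d\ge1 .
\]
As $\operatorname{Var}\mu\le4\E\mu/R$, Chebyshev's inequality gives $\PP(\mu<\E\mu/2)\le16/(c_1C^2)$. The random kernel has mean $\kappa((x-x')/\lambda)$ and variance at most $1/R$, so
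\[
\E v^2\le R^{-1}+M_2\lambda^d\|\kappa\|_2^2\le(1+M_2\|\kappa\|_2^2)\lambda^d .
\]
Thus $v/(n\mu)\to0$ in probability as $C\to\infty$, uniformly in $n$, $R$ and the pair. Now $V(\sigma)-V(\sigma')=T(\sigma)-T(\sigma')$. By Lemma~\ref{lem:mom}, applied given the frequencies, and Markov's inequality, this difference is positive with probability at least $1-\alpha\beta/2$ when $C$ is large. Inequality \eqref{eq:perm} proves (a).

\subsubsection*{An alternative missed by the frequencies}

Theorem~\ref{thm:dim}, whose proof does not use the present theorem, gives $\rho(\Delta,\CC)\ge cn^{-2s/(4s+d)}$ for fixed $d,M_1,M_2$. It therefore suffices to prove $\rho(\Delta,\CC)\ge cR^{-s/(2s+d)}$ when $n$ exceeds a constant and
\begin{equation}\label{eq:Rsmall}
R\le n^{(4s+2d)/(4s+d)}=o(n^2).
\end{equation}

Fix $\eta>0$ with $14\eta<1-\alpha-\beta$. Let $b_0$ be a Schwartz density whose Fourier transform is supported in the unit ball. For instance, normalize the square of the Fourier transform of a smooth even bump supported in the ball of radius $1/2$. Put
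\[
\nu=c_2R^{-\frac{2s}{d(2s+d)}},\qquad b(x)=\nu^db_0(\nu x),\qquad J=\lceil(R/\eta)^{1/d}\rceil .
\]
The closed balls of radius $\nu$ centered at the points $\pm u$, $u\in3\nu\{1,\dots,J\}^d$, are disjoint. Hence there is a deterministic $u$ in this grid such that, with probability at least $1-\eta$, no $\omega_r$ is within distance $\nu$ of $\pm u$.

Let $p_*$ be a centered isotropic Gaussian density. Take its variance so large that $p_*\le M_2/2$ and that, with probability at least $1-\eta$, its characteristic function is at most $1/2$ at every nonzero $\omega_r$. Use \eqref{eq:mix} with
\[
f_\pm(x)=\eta\,b(x)(1\pm a\cos u^\top x),
\]
where the constant $a\in(0,1)$ is chosen below. Since $\|u\|\ge3\nu$, both functions have integral $\eta$, and
\[
\|\xi\|_2^2=2\eta^2a^2\nu^d\|b_0\|_2^2,\qquad\|\xi\|_{(s)}\le(4\sqrt d\,\nu J)^s\|\xi\|_2 .
\]
For a small constant $c_2$, the pair belongs to $\CC$, and $\|\xi\|_2$ is a constant multiple of $aR^{-s/(2s+d)}$. Setting $a=0$ gives a null pair.

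\subsubsection*{Comparison with the null}

Couple the mirrored experiments for these two pairs by using the same $\mathcal U$ and applying \eqref{eq:couple} with $\theta_i=a\cos u^\top z_i$. Condition on weights and frequencies for which both events above hold. Condition also on $F$, with $\eta n\le F\le n$. Both experiments accept when $F>n$, and $\PP(F<\eta n)\le\eta$ for large $n$.

Zero frequencies do not contribute to $V$, so we discard them. If the remaining weights vanish, the test never rejects. Otherwise we rescale them to sum to one, which does not change the test. Then $\|\psi(x)\|=1$ for all $x$.

Put $D_i=\psi(z_i)-\psi(z'_i)$ for $1\le i\le F$. Let $D_0$ be the signed sum of the features of the other $2(n-F)$ points. As a function of the free labels, the statistic is $V(y)=\|D_0+\sum_iy_iD_i\|^2$. Write $\Sigma=\E D_1D_1^\top$ and $S=\|\Sigma\|_{\rm F}$. The choice of $p_*$ gives $\operatorname{tr}\Sigma\ge1$, and hence $S\ge(2R)^{-1/2}$. Moreover,
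\[
\|D_i\|\le2\ \ (i\ge1),\qquad\E D_0=0,\qquad\E D_0D_0^\top=2(n-F)\operatorname{Cov}\psi(z_1')\preceq2n\Sigma .
\]
The Fourier transform of $b(x)\cos u^\top x$ vanishes at the origin and at every $\omega_r$. Therefore $\E y_iD_i=0$, and clearly $\E y_i^0D_i=0$. The triples $(y_i,y_i^0,D_i)$ are independent of each other and of $D_0$. Consequently, the summands in
\[
V(y)-V(y^0)=2\sum_i(y_i-y_i^0)\langle D_0,D_i\rangle+2\sum_{i<j}(y_iy_j-y_i^0y_j^0)\langle D_i,D_j\rangle
\]
are orthogonal in $L_2$. By \eqref{eq:couple},
\begin{equation}\label{eq:close}
\E\bigl(V(y)-V(y^0)\bigr)^2\le4F\cdot2a\cdot2nS^2+2F^2\cdot4aS^2\le24an^2S^2 .
\end{equation}

It remains to keep $V(y^0)$ away from the threshold $t$. Take $H$ and $\tau$ from Lemma~\ref{lem:tree} with $\delta=\eta$. Choose $H+1$ disjoint blocks in $\{1,\dots,F\}$, each of size $m=\lfloor\eta n/(H+1)\rfloor$. On one block, $\sum_{i\ne j}\langle D_i,D_j\rangle^2$ has mean $m(m-1)S^2$. Since $D_1^\top\Sigma D_1\le4S$ and $\langle D_1,D_2\rangle^2\le16$, \eqref{eq:ustat} bounds its variance by $16m^3S^3+32m^2S^2$. By \eqref{eq:Rsmall}, $mS\to\infty$ uniformly. So for large $n$, with probability at least $1-\eta$, this sum is at least $m^2S^2/2$ on every block.

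Given $\mathcal U$, apply Lemma~\ref{lem:tree} to $V-t$. Each subcube leaves a whole block free, so on the last event every $v_L$ is at least $mS$. Thus
\[
\PP\bigl(|V(y^0)-t|<\tau mS\bigr)\le2\eta .
\]
By \eqref{eq:close}, a small constant $a$ ensures $\PP(|V(y)-V(y^0)|\ge\tau mS)\le\eta$. Including the excluded events, the two mirrored experiments reach different decisions with probability at most $6\eta$. Two applications of Lemma~\ref{lem:mirror} bound the power by $\alpha+14\eta<1-\beta$. This proves (b). \qed

\subsection{Proof of Proposition~\ref{prop:power}}\label{pf:power}

Fix a pair in $\CC$ with $\|\xi\|_2\ge\epsilon$, and put $\delta=\alpha\beta/12$. By \eqref{eq:perm}, it suffices to show that $V(\sigma)>V(\sigma')$ with probability at least $1-6\delta$.

\subsubsection*{The statistic before compression}

Consider the kernel $k(x,x')=G(x)G(x')\one\{I(x)=I(x')\}$. Given $G$, define $\mu$, $v$ and $T$ as in Lemma~\ref{lem:mom}. Then $\mu=\sum_I(\int_I\xi G)^2$. For a crowded cell, put $S_I(\sigma)=\sum_{i:Z_i\in I}\sigma_iG(Z_i)$. The other cells contribute nothing to $T$, so
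\[
Q(\sigma):=\sum_{I\text{ crowded}}S_I(\sigma)^2=T(\sigma)+W,\qquad W=\sum_iG(Z_i)^2\,\one\{I(Z_i)\text{ is crowded}\}.
\]
The same identity holds for $\sigma'$, with the same $W$.

Each value of $g_j$ is a centered Gaussian variable with variance at most $2$. Hence $\E G(x)^2\le2^d$ and $\E G(x)^4\le12^d$. Every cell has probability at most $\bar p$ under both distributions, which gives
\[
\E v^2\le12^d\bar p,\qquad\E W\le2^{d+2}n\min\{1,n\bar p\}.
\]
By Markov's inequality, Lemma~\ref{lem:signal} and \eqref{eq:cond}, with probability at least $1-3\delta$ we have $\mu>0$ and
\[
\frac{v}{n\mu}+\frac{W}{\sqrt R\,n^2\mu}\le C_\delta\Bigl(\frac{400}{\Gamma}\Bigr)^d,
\]
where $C_\delta$ depends only on $\delta$. Write $\mu_n=n(n-1)\mu$, and fix $\vartheta\in(0,1)$. Apply Lemma~\ref{lem:mom} given $G$, followed by Markov's inequality. If $\Gamma$ is large in terms of $\delta$ and $\vartheta$ alone, then with probability at least $1-4\delta$,
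\begin{equation}\label{eq:good}
\mu_n>0,\qquad|T(\sigma)-\mu_n|+|T(\sigma')|+W/\sqrt R\le\vartheta\mu_n .
\end{equation}

\subsubsection*{The effect of compression}

Condition on $Z,\sigma,\sigma',G$ satisfying \eqref{eq:good}. Suppose first that $R\ge R_0$. Then
\[
V(\sigma)-Q(\sigma)=\sum_{I\ne I'}\varsigma_I\varsigma_{I'}\one\{J_I=J_{I'}\}S_I(\sigma)S_{I'}(\sigma)
\]
has mean zero and variance at most $2Q(\sigma)^2/R$. The same is true for $\sigma'$. With probability at least $1-2\delta$, we therefore have $|V-Q|\le Q\sqrt{2/(\delta R)}$ at both label vectors. In that case,
\[
V(\sigma)-V(\sigma')\ge\mu_n\Bigl(1-\vartheta-\sqrt{2/\delta}\,\bigl(2R^{-1/2}+2\vartheta\bigr)\Bigr).
\]
Since $R\ge32/\delta$, this is positive for a sufficiently small $\vartheta=\vartheta(\alpha,\beta)$.

If $R<R_0$, then $V(\sigma)$ has the law of $Q(\sigma)$ times a $\chi^2_1$ variable, and likewise for $\sigma'$. With probability at least $1-2\delta$,
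\[
V(\sigma)\ge\delta^2Q(\sigma)\ge\delta^2(1-\vartheta)\mu_n,\qquad V(\sigma')\le Q(\sigma')/\delta\le\sqrt{R_0}\,\vartheta\mu_n/\delta .
\]
Again $V(\sigma)>V(\sigma')$ when $\vartheta=\vartheta(\alpha,\beta)$ is small. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

\subsubsection*{Upper bound}

Write $r=\rho_{n,R}$, so that $h=r^{1/s}$, and let $\epsilon=Cr$. By definition, $r^{2+d/(2s)}\ge1/n$. In addition, either $r^{2+d/s}\ge1/(n\sqrt R)$ or $r^2\ge1/\sqrt R$. Since $\bar p\le M_2r^{d/s}$, it follows that
\[
\frac{\sqrt{\bar p}}n+\frac{\min\{1,n\bar p\}}{n\sqrt R}\le\bigl(\sqrt{M_2}+\max\{1,M_2\}\bigr)r^{2+d/s}.
\]
As $h^d\epsilon^2=C^2r^{2+d/s}$, both conditions in \eqref{eq:cond} hold for large $C$. This proves (a).

\subsubsection*{Constructing $P_X$ and $P_Y$}

Choose a cube inside $[-M_3,M_3]^d$ whose complement in $[-M_3,M_3]^d$ has volume at least $1/M_2$. Let $p_*$ be uniform on that complement. There is a constant $c_0>0$ such that, for every $m$, the small cube contains $2m$ disjoint balls of volume $w=c_0/m$. Place translates $b_{j,e}$ of the density in Lemma~\ref{lem:bump} on these balls, for $1\le j\le m$ and $e=\pm1$. Fix $\eta>0$ with $10\eta<1-\alpha-\beta$ and $\eta\le c_0M_2/2$.

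For $\zeta\in\{-1,0,1\}^m$ and $a\in[0,1]$, use \eqref{eq:mix} with
\[
f_\pm=\frac{\eta}{4m}\sum_{j,e}\bigl(2-|\zeta_j|\pm ae\zeta_j\bigr)b_{j,e}.
\]
These functions have the same integral, which is at most $\eta$. Both densities are bounded by $M_2$. Their difference satisfies
\begin{equation}\label{eq:xi}
\xi=\frac{\eta a}{2m}\sum_{j,e}e\zeta_jb_{j,e},\qquad
\frac{\eta^2a^2}{2c_0m}\sum_j|\zeta_j|\le\|\xi\|_2^2\le\frac{\eta^2a^2}{c_0}.
\end{equation}
By Lemma~\ref{lem:bump}, there is a constant $c_1>0$ such that all these pairs lie in $\CC_b$ whenever $am^{s/d}\le c_1$. For small $a>0$, we take $m=\lfloor(c_1/a)^{d/s}\rfloor$.

Draw the $\zeta_j$ independently, equal to $-1,0,1$ with probabilities $1/4,1/2,1/4$. A pair of balls with $\zeta_j=0$ has twice the mass of the others and carries no signal. This prevents a test from gaining by concentrating its features where the pooled counts are largest.

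\subsubsection*{The labels given the pooled sample}

In the mirrored experiment, let $N_j$ count the points $z_i$ in the $j$th pair of balls. Given $\zeta$, the $N_j$ are independent Poisson variables with means $(2-|\zeta_j|)\lambda$, where $\lambda=n\eta/m$. Given these counts, $\mathcal U$ is independent of $\zeta$. Hence, conditionally on $\mathcal U$, the $\zeta_j$ are independent and symmetric, and Bayes' formula gives
\[
\PP(\zeta_j\ne0\mid\mathcal U)=\frac1{1+e^{-\lambda}2^{N_j}} .
\]
Given $\mathcal U$ and $\zeta$, the label of a point $z_i$ in ball $(j,e)$ has mean $\theta_i=ae\zeta_j$. The matrix $\E[\theta\theta^\top\mid\mathcal U]$ is thus block diagonal with blocks of rank one, and
\[
\bigl\|\E[\theta\theta^\top\mid\mathcal U]\bigr\|_{\rm op}\le a^2\sup_{k\ge0}\frac{k}{1+e^{-\lambda}2^k}\le3a^2(1+\lambda)=:\Lambda .
\]
For the last inequality, the ratio is at most $3\lambda$ if $k\le3\lambda$. Otherwise it is at most $k(e^{1/3}/2)^k\le2$.

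\subsubsection*{Bounding the power}

Take $a=c_2\min\{(n\sqrt R)^{-s/(2s+d)},R^{-1/4}\}$. For small $c_2$ we have $m\ge4/\eta$ and $m\ge(c_1/a)^{d/s}/2$. Therefore
\[
\Lambda\sqrt R\le3a^2\sqrt R+6c_1^{-d/s}a^{2+d/s}n\sqrt R\le3c_2^2+6c_1^{-d/s}c_2^{2+d/s}.
\]
Decreasing $c_2$ if necessary, we can apply Lemma~\ref{lem:rank} with $\delta=\eta$, conditionally on $\mathcal U$, whenever $F\le n$.

Now keep $m$ fixed and replace $a$ by zero. This gives a null pair for every $\zeta$, leaves the law of $\mathcal U$ unchanged, and makes the labels $y_i$ uniform. Lemmas~\ref{lem:rank} and~\ref{lem:mirror} then show that the power of the test, averaged over $\zeta$, is at most $\alpha+9\eta$.

By Chebyshev's inequality, $\sum_j|\zeta_j|\ge m/4$ with probability at least $1-4/m\ge1-\eta$. Since $\alpha+10\eta<1-\beta$, the power is less than $1-\beta$ at some such $\zeta$. By \eqref{eq:xi}, we conclude that $\rho(\Delta,\CC_b)\ge\eta a/\sqrt{8c_0}$.

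For the remaining term of $\rho_{n,R}$, take $a=c_3n^{-2s/(4s+d)}$ and $m=\lfloor(c_1/a)^{d/s}\rfloor$. Consider the pairs $(p_\zeta,p_0)$ of Lemma~\ref{lem:ingster}, with $p_*$, $\eta$ and the bumps chosen as above. Their densities are bounded by $M_2$, and their differences are given by \eqref{eq:xi} with all $\zeta_j\ne0$. So they lie in $\CC_b$ and have $\|\xi\|_2\ge\eta a/\sqrt{2c_0}$. For small $c_3$, we have $n^2a^4/m\le2c_1^{-d/s}c_3^{4+d/s}\le c_*^2$. Lemma~\ref{lem:ingster} gives $\rho(\Delta,\CC_b)\ge cn^{-2s/(4s+d)}$, which completes (b). \qed

\subsection{Proof of Theorem~\ref{thm:dim}}\label{pf:dim}

The number $\bar\rho$ is the largest $r$ satisfying all of
\begin{equation}\label{eq:three}
r^2\le M_2,\qquad(r/M)^{d/(2s)}r^2\le\sqrt{M_2}/n,\qquad(r/M)^{d/s}r^2\le1/n .
\end{equation}

\subsubsection*{Upper bound}

Let $C=2\Gamma^{2s}$ and $\epsilon=C\bar\rho$. Then $h=(\epsilon/(2M))^{1/s}=\Gamma^2(\bar\rho/M)^{1/s}$, and the first condition in \eqref{eq:cond} is an equality. As $R=n$ and $\min\{1,n\bar p\}\le\sqrt{n\bar p}$, the second condition follows from $h^d\epsilon^2\ge2\Gamma^d\sqrt{\bar p}/n$.

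At $r=\bar\rho$, one of the inequalities in \eqref{eq:three} is an equality. If it is the first, then by \eqref{eq:tail} no pair has $\|\xi\|_2\ge\epsilon$, and there is nothing to prove. If it is the second, then $h^{d/2}\epsilon^2\ge4\Gamma^d\sqrt{M_2}/n$. If it is the third, then $h^d\epsilon^2\ge4\Gamma^{d}/n$. In both cases Proposition~\ref{prop:power} applies.

\subsubsection*{Lower bound}

Let $\epsilon=c\bar\rho$, where $c\le1/C_s$. Put $w=(C_s\epsilon/M)^{d/s}$ and $m=\lceil2/(M_2w)\rceil$. Take $2m$ disjointly supported translates of the density $b$ in Lemma~\ref{lem:bump}. Consider the pairs in Lemma~\ref{lem:ingster} with $\eta=1$ and
\[
a^2=2m\epsilon^2/\|b\|_2^2\le2mw\epsilon^2 .
\]
Since $w\le(\bar\rho/M)^{d/s}$, \eqref{eq:three} gives
\[
\epsilon^2\le c^2M_2,\qquad\sqrt w\,\epsilon^2\le c^2\sqrt{M_2}/n,\qquad w\epsilon^2\le c^2/n .
\]
If $m=1$, then $a^2\le2c^2/n$. If $m\ge2$, then $m\le4/(M_2w)$, so $a^2\le8c^2$ and $a^2/\sqrt m\le4c^2/n$. Thus $a\le1$ and $na^2\le c_*\sqrt m$ for a small $c=c(\alpha,\beta,s)$.

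The densities are bounded by $2/(mw)\le M_2$. Their difference has $\|\xi\|_2=\epsilon$ and $\|\xi\|_{(s)}\le C_sd^{s/2}w^{-s/d}\epsilon=M_1$. Lemma~\ref{lem:ingster} now gives $\rho(\Delta,\CC)\ge\epsilon$. \qed

\subsection{Proof of Lemma~\ref{lem:mom}}\label{pf:mom}

With $D_i=\Phi(X_i)-\Phi(Y_i)$, we have
\[
T(\sigma)=\sum_{i\ne j}\langle D_i,D_j\rangle-2\sum_ik(X_i,Y_i).
\]
Expanding the inner product gives $\E\langle D_1,D_2\rangle^2\le16v^2$. So the operator $\E D_1\otimes D_1$ has Hilbert--Schmidt norm at most $4v$, and $\E\langle D_1,\E D_2\rangle^2\le4v\mu$. By \eqref{eq:ustat}, the first sum has mean $n(n-1)\mu$ and variance at most $16n^3v\mu+32n^2v^2$. Also $\E k(X_1,Y_1)^2\le2v^2$. Hence
\[
\E|T(\sigma)-n(n-1)\mu|\le4\sqrt{n^3v\mu}+9nv .
\]

Put $N=2n$, $A_{ij}=k(Z_i,Z_j)$ for $i\ne j$, and $A_{ii}=0$. For distinct indices,
\[
\E\sigma'_i\sigma'_j=-\frac1{N-1},\qquad\E\sigma'_i\sigma'_j\sigma'_k\sigma'_l=\frac3{(N-1)(N-3)} .
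\]
Expand $T(\sigma')^2$, group the terms by the number of shared indices, and use $|A_{ij}A_{kl}|\le(A_{ij}^2+A_{kl}^2)/2$. This yields
\[
\E[T(\sigma')^2\mid Z]\le\Bigl(2+4\,\frac{N-2}{N-1}+3\Bigr)\|A\|_{\rm F}^2\le9\|A\|_{\rm F}^2 .
\]
Since $\E\|A\|_{\rm F}^2\le4n^2v^2$, we obtain $\E|T(\sigma')|\le6nv$. \qed

\subsection{Proof of Lemma~\ref{lem:signal}}

Put $f(x)=\xi(hx)$. Let $\mu$ be the sum in the lemma for $f$ and unit cells. The original sum is $h^{2d}\mu$, and $\|f\|_2^2=h^{-d}\|\xi\|_2^2$. It suffices to prove
\[
\E\mu\ge6^{-d-1}\|f\|_2^2\qquad\text{and}\qquad\PP(\mu<\delta^416^{-d}\,\E\mu)\le\delta .
\]

\subsubsection*{Lower bound for the mean}

For $z\in\mathbb Z^d$ and $\mathbf l\in\{1,\dots,\ell\}^d$, let $e_{z,\mathbf l}(x)=\prod_je_{l_j}(x_j-z_j)$ on $z+[0,1)^d$, and zero elsewhere. The products $\prod_j\gamma_{jl_j}$ are orthonormal, so
\[
\E\mu=\sum_{z,\mathbf l}\langle f,e_{z,\mathbf l}\rangle^2 .
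\]

Let $f_0$ be the projection of $f$ onto the frequencies $\|\omega\|\le\sqrt d$. By \eqref{eq:tail}, $\|f_0\|_2^2\ge\frac34\|f\|_2^2$. Let $\Pi$ denote averaging over the grid cubes of side $1/\ell$. The Poincar\'e inequality on these cubes gives $\|f_0-\Pi f_0\|_2\le(\pi\ell)^{-1}\|\nabla f_0\|_2\le\|f\|_2/\pi$. Consequently,
\begin{equation}\label{eq:corr}
\langle f,\Pi f_0\rangle\ge\Bigl(\frac34-\frac1\pi\Bigr)\|f\|_2^2\ge\frac{\|f\|_2^2}{\sqrt6}.
\end{equation}

We next bound the coefficients of $\Pi f_0$. Let $\varphi$ be smooth on $[0,1]$, with average $\bar\varphi_l$ on the $l$th interval of length $1/\ell$. Then $\Pi\varphi=\sum_lc_le_l$, where $c_1=\bar\varphi_1$ and $c_l=\sqrt\ell(\bar\varphi_l-\bar\varphi_{l-1})$ for $l\ge2$. We have $c_1^2\le\sup\varphi^2\le2\|\varphi\|_2^2+2\|\varphi'\|_2^2$. For $l\ge2$, we have $\bar\varphi_l-\bar\varphi_{l-1}=\int\varphi't_l$, where $t_l$ is the tent function of height one on $[(l-2)/\ell,l/\ell]$. The Cauchy--Schwarz inequality gives $c_l^2\le\int(\varphi')^2t_l$. Since $\sum_lt_l\le1$,
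\[
\sum_lc_l^2\le3\bigl(\|\varphi\|_2^2+\|\varphi'\|_2^2\bigr).
\]
Apply this inequality in each coordinate on each unit cell, and sum over the cells. We obtain $\Pi f_0=\sum c_{z,\mathbf l}e_{z,\mathbf l}$ with
\[
\sum_{z,\mathbf l}c_{z,\mathbf l}^2\le3^d\sum_{S\subseteq\{1,\dots,d\}}\Bigl\|\prod_{j\in S}\partial_j\,f_0\Bigr\|_2^2=3^d\int\prod_j(1+\omega_j^2)\,|\hat f_0(\omega)|^2d\omega\le6^d\|f\|_2^2 .
\]
The last step uses $\prod_j(1+\omega_j^2)\le(1+\|\omega\|^2/d)^d$. By the Cauchy--Schwarz inequality, $\langle f,\Pi f_0\rangle^2\le6^d\|f\|_2^2\,\E\mu$. Together with \eqref{eq:corr}, this bounds the mean.

\subsubsection*{Lower tail}

Let $\mu_j=\E[\mu\mid g_1,\dots,g_j]$. Given $g_1,\dots,g_{j-1}$, this is a positive semidefinite quadratic form in $(\gamma_{jl})_l$ with trace $\mu_{j-1}$. By induction, $\mu_j>0$ almost surely, and $\mu_j/\mu_{j-1}$ is conditionally a convex combination of $\chi_1^2$ variables. Jensen's inequality gives
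\[
\E\bigl[(\mu_j/\mu_{j-1})^{-1/4}\mid g_1,\dots,g_{j-1}\bigr]\le\E|\gamma_{11}|^{-1/2}=1.72\ldots<2 .
\]
Hence $\E(\mu/\E\mu)^{-1/4}\le2^d$, and Markov's inequality gives the tail bound. \qed

\subsection{Proofs of Lemmas~\ref{lem:bump} and~\ref{lem:ingster}}

For Lemma~\ref{lem:bump}, fix a smooth $\varphi:\RR\to[0,1]$ that vanishes on $(-\infty,0]$ and equals one on $[1/2,\infty)$. Let $r$ be the radius of a ball of volume $w$. Put
\[
t(x)=d(1-\|x\|^2/r^2),\qquad\chi=\varphi\circ t,\qquad b=\chi\Big/\int\chi .
\]
The function $\chi$ equals one on a fraction at least $(1-1/(2d))^{d/2}\ge1/2$ of the ball. This gives $b\le2/w$ and $\|b\|_2^2\le2/w$. The bound $\|b\|_2^2\ge1/w$ follows from the Cauchy--Schwarz inequality.

For any smooth $g$, the Laplacian satisfies
\[
\nabla^2(g\circ t)=(d/r)^2\bigl\{4(1-t/d)g''(t)-2g'(t)\bigr\}.
\]
Take $k=\lceil s/2\rceil$. The derivatives of $\varphi$ are supported in $[0,1/2]$, so iterating this identity gives $|(\nabla^2)^k\chi|\le C_k(d/r)^{2k}$, with $C_k$ independent of $d$. As $\|\chi\|_2^2\ge w/2$ and the translates have disjoint supports,
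\[
\|f\|_{(2k)}=\|(\nabla^2)^kf\|_2\le\sqrt2\,C_k(d/r)^{2k}\|f\|_2 .
\]
The unit ball has volume at most $(2\pi e/d)^{d/2}$, so $d/r\le5\sqrt d\,w^{-1/d}$. H\"older's inequality gives $\|f\|_{(s)}\le\|f\|_2^{1-s/(2k)}\|f\|_{(2k)}^{s/(2k)}$, which proves the lemma.

For Lemma~\ref{lem:ingster}, let $\zeta$ and $\zeta'$ be independent and uniform on $\{\pm1\}^m$. The likelihood ratio of the uniform mixture of the alternatives with respect to the null pair $(p_0,p_0)$ has second moment
\[
\E\Bigl(1+\frac{\eta a^2}{m}\sum_j\zeta_j\zeta'_j\Bigr)^n\le\cosh(n\eta a^2/m)^m\le e^{c_*^2/2}.
\]
For small $c_*$, the total variation distance is thus less than $1-\alpha-\beta$. The average power is then less than $1-\beta$. \qed

\subsection{Proof of Lemma~\ref{lem:tree}}

We may assume that $q$ is multilinear. Let $q_L$ be its restriction to a subcube $L$, and let $m_L$ be its mean there. Put $\delta'=\delta/2$ and $A=1+\delta'^{-1/2}$. Call $L$ \emph{terminal} if
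\[
v_L=0,\qquad\text{or}\qquad\max_i\Inf_i(q_L)\le\eta v_L^2,\qquad\text{or}\qquad|m_L|\ge Av_L .
\]
For sufficiently small $\eta,\tau\in(0,1)$, depending only on $\delta$, every terminal subcube satisfies
\[
\PP\bigl(|q(y^0)|<\tau v_L\mid y^0\in L\bigr)\le\delta' .
\]
This is trivial in the first case. It follows from Lemma~\ref{lem:known}(ii) and (iii) in the second case, and from Chebyshev's inequality in the third.

Starting from the whole cube, repeatedly split every nonterminal subcube on a coordinate of largest influence. We show that a uniform point reaches a terminal subcube after a bounded number of splits with high probability.

The total influence $\mathcal I_L=\sum_i\Inf_i(q_L)$ lies between $v_L^2$ and $2v_L^2$. If a nonterminal $L$ is split on coordinate $i$, the average total influence of its two halves is $\mathcal I_L-\Inf_i(q_L)\le(1-\eta/2)\mathcal I_L$. Start at any nonterminal $L$, and take expectations over a uniform point in $L$. Let $\mathcal N_k$ be the event that this point is still in a nonterminal subcube after $k$ splits. On a nonterminal subcube, the mean of $q^2$ is at most $1+A^2$ times the total influence. Therefore
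\[
\E[q^2\one_{\mathcal N_k}]\le(1+A^2)(1-\eta/2)^k\mathcal I_L\le2(1+A^2)(1-\eta/2)^k\,\E q^2 .
\]
For some $k=k(\delta)$, the right-hand side is at most $\E q^2/2$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:known}(i) then give
\[
\tfrac12\E q^2\le\E[q^2\one_{\mathcal N_k^c}]\le9\,\E q^2\sqrt{\PP(\mathcal N_k^c)} .
\]
So from any nonterminal subcube, the process terminates within $k$ splits with probability at least $1/324$. Choose $j$ with $(323/324)^j\le\delta'$, and stop all splitting at depth $H=jk$. The remaining nonterminal subcubes have total probability at most $\delta'$. \qed

\subsection{Proof of Lemma~\ref{lem:rank}}

Apply Lemma~\ref{lem:tree} with $\delta/2$, and use the coupling \eqref{eq:couple}. Fix a subcube $L$ of the partition. In its free coordinates,
\[
q_L(y)=y^\top Ay+u_L^\top y+m_L,\qquad v_L^2=2\|A\|_{\rm F}^2+\|u_L\|^2,
\]
where $A$ is a principal submatrix of $K$ with its diagonal set to zero.

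Removing the diagonal may increase the rank, so we use decoupling. Let $D$ be diagonal with independent Bernoulli$(1/2)$ entries, and put $A_D=DA(\mathrm{Id}-D)$. Then $A=4\E A_D$ and $\E\|A_D\|_{\rm F}^2=\|A\|_{\rm F}^2/4$. Apart from zero rows and columns, $A_D$ is a submatrix of $K$, so its rank is at most $R$. Hence
\[
\|A\|_*\le4\sqrt R\,\E\|A_D\|_{\rm F}\le2\sqrt R\,\|A\|_{\rm F}.
\]

Restrict all vectors to the free coordinates, and put $\bar y=y-\theta$. Then
\[
q_L(y)-q_L(y^0)=\bigl\{q_L(\bar y)-q_L(y^0)\bigr\}+u_L^\top\theta+2\theta^\top A\bar y+\theta^\top A\theta .
\]
Given $\theta$, the pairs $(\bar y_i,y_i^0)$ are independent and centered. They satisfy $\E\bar y_i^2\le1$ and $\E(\bar y_i-y_i^0)^2\le2a$, and hence $\E(\bar y_i\bar y_j-y_i^0y_j^0)^2\le8a$ for $i\ne j$. By orthogonality, the term in braces has second moment at most $8av_L^2$. For the other terms,
\[
\E(u_L^\top\theta)^2\le\Lambda\|u_L\|^2,\qquad\E(\theta^\top A\bar y)^2\le\E\|A\theta\|^2\le\Lambda\|A\|_{\rm F}^2,\qquad\E|\theta^\top A\theta|\le\Lambda\|A\|_* .
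\]
Together these give
\begin{equation}\label{eq:leaf}
\E|q_L(y)-q_L(y^0)|\le\vartheta v_L,\qquad\vartheta=3\sqrt a+3\sqrt\Lambda+2\Lambda\sqrt R .
\end{equation}

The event $\{y^0\in L\}$ depends only on the variables $U_i$ at the fixed coordinates of $L$. It is therefore independent of the difference in \eqref{eq:leaf}. With $L=L(y^0)$, we conclude that the three events
\[
y\notin L,\qquad|q_L(y)-q_L(y^0)|>\tau v_L/2,\qquad|q(y^0)|<\tau v_L
\]
have probabilities at most $Ha$, $2\vartheta/\tau$ and $\delta/2$, respectively. Outside these events, $q(y)>0$ if and only if $q(y^0)>0$. This includes the case $v_L=0$, in which the two values are equal. For small $c_\delta$, the three probabilities sum to at most $\delta$. \qed

\subsection{Proof of Lemma~\ref{lem:mirror}}\label{pf:mirror}

Generate each original observation by first choosing a mixture component in \eqref{eq:mix}. The numbers $F_+$ and $F_-$ drawn from $f_+/\eta'$ and $f_-/\eta'$ are independent $\mathrm{Bin}(n,\eta')$ variables. In the mirrored experiment, they are independent $\mathrm{Poi}(n\eta')$ variables. By Lemma~\ref{lem:known}, the two pairs of counts can be coupled to agree with probability at least $1-2\eta$. Markov's inequality gives $\PP(F>n)\le2\eta$.

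Given counts with $F_++F_-\le n$, the labeled samples in the two experiments have the same law. In both, the sample with label $\pm1$ consists of $F_\pm$ independent points from $f_\pm/\eta'$ and $n-F_\pm$ independent points from $p_*$. This proves the first claim. The second is the marking property of Poisson processes.

For the third claim, note that $\mathcal U$ determines the shuffled pooled sample and the auxiliary randomness. It therefore determines $K$ and $t$. The full label vector is $\sigma=Py+\sigma_*$, where the matrix $P$ and the vector $\sigma_*$ are also determined by $\mathcal U$. The test rejects when
\[
q(y)=(Py+\sigma_*)^\top K(Py+\sigma_*)-t>0,
\]
and the quadratic part $P^\top KP$ has rank at most $R$. \qed

\end{document}
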